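# A Short Proof of Convergence for Iterative Conformal Policy Updates in Interactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an autonomous agent plans among agents that react to it, each policy update changes the data on which its safety margin was calibrated. Mirzaeedodangeh, Shekhtman, Matni, and Lindemann address this by recalibrating a conformal radius in every episode and inflating it to cover the next update. Their main convergence theorem rests on a branch-by-branch error analysis, two quantile perturbation lemmas, and the Dvoretzky–Kiefer–Wolfowitz inequality with its sharp constant. We obtain the same bounds from one triangle inequality and a binomial tail estimate at two points. The proof is self-contained, and the same estimate gives their per-episode safety theorem. Three asymptotic assertions in the original statement fail if read literally, so we give counterexamples and prove corrected forms. As a by-product, we extend convergence from closed-loop gains $\kappa<1/3$ to all $\kappa<1$, with optimal worst-case rate and steady-state constant.

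***Index terms—*** Interactive planning, conformal prediction, iterative policy updates, contraction analysis.

## 1 Introduction

A vehicle that plans around pedestrians needs a margin for the error in its predictions of their motion. The margin determines the plan, the pedestrians respond to the plan, and their response determines which margin was needed. The framework of [1] runs this loop in episodes. It proves that each episode is safe with high probability [1, Theorem 1] and that the margins approach a fixed point [1, Theorem 3]. The second result is the main subject of this paper. We also prove the first, so that both guarantees can be checked here without outside results.

**Conformal prediction in a feedback loop.** Conformal prediction (CP) [2] turns held-out trajectories into tubes that a planner can avoid [3]. The framework of [1] carries such a tube across a policy update by combining calibration-conditional CP [4] with adversarially robust CP [5]. It has since been adapted to barrier and Lyapunov controllers [6] and to robot teams [7]. Planning and calibration also alternate in [8]. More broadly, contraction arguments for decision-dependent data are standard in performative prediction [9], and calibration in that setting is studied in [10, 11].

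**What the convergence proof needs.** The proof in [1] solves the update rule for the new radius, estimates the two resulting branches, and keeps the worse estimate. We apply the triangle inequality to the unsolved equation instead. For the statistical error, [1] introduces a second population quantile, bounds a level shift and a sampling error in separate lemmas, and controls the whole empirical distribution function by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The constant used there is a theorem of Massart [12], see also [13]. We need neither the second quantile nor uniform control, because it suffices to count the samples below two thresholds.

**Positioning and credit.** The model, the algorithm, and Theorems 1 and 2 below are due to [1], up to the changes described in Remark 1. The equation on which our proof rests appears in [1], where it serves to derive the update. Bounding a sample quantile by Hoeffding's inequality [14] at two points is a classical device [15, Section 2.3.2]. The safety proof combines the argument of [4] with the coupling used in [1, 6, 7], and we claim no novelty for it. We contribute (i) the shorter convergence proof, (ii) corrections to its asymptotic part, and (iii) a sharp extension to all $\kappa<1$. Our comparison is with [1], the only proof of the theorem known to us. The paper [6] analyzes convergence in a different control model, and we have not examined that proof.

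## 2 Problem Formulation

We use the model of [1], writing $N$ for the horizon. An open-loop policy $\pi=(u_0,\dots,u_{N-1})$ drives the ego state $x_t$ and the environment state $y_t$ from fixed initial states by

$$x_{t+1}=f_X(x_t,u_t),\qquad y_{t+1}=f_Y(y_t,x_t,u_t,\nu_t).\tag{1}$$

The law of the noise sequence $\nu$ does not depend on $\pi$. We write $\|\pi-\pi'\|_\infty:=\max_t\|u_t-u_t'\|_2$.

**Assumption 1.** The map $f_X$ is Lipschitz in $x,u$ with constants $L_{Xx},L_{Xu}$. For every noise value, $f_Y$ is Lipschitz in $y,x,u$ with constants $L_{Yy},L_{Yx},L_{Yu}$.

The sensitivity constant, called $\beta_T$ in [1], is

$$\beta:=(L_{Yx}a+L_{Yu})\sum_{t=0}^{N-1}L_{Yy}^t,\qquad\text{where } a:=L_{Xu}\sum_{t=0}^{N-1}L_{Xx}^t.\tag{2}$$

### 2.1 The Robust Planner and Its Quantile Map

Fix a predicted trajectory $\hat y_{0:N}$ and define the score $S(\pi,\nu):=\max_t\|y_t-\hat y_t\|_2$. Given a radius $r\ge0$, the problem $\mathbf P[r]$ minimizes a cost $J$ subject to the safety constraint

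$$H(x_{0:N},\zeta)\le0\quad\text{for all }\zeta\text{ with }\max_t\|\zeta_t-\hat y_t\|_2\le r.$$

Let $\pi^\star(r)$ be the planner's output, assumed measurable in $r$. Let $F_r$ be the distribution function of $S(\pi^\star(r),\nu)$. For a target $\alpha\in(0,1)$, set

$$T(r):=\inf\{t:F_r(t)\ge1-\alpha\}.$$

### 2.2 Episodic Calibration and Radius Updates

Fix $r_0\ge0$, sample sizes $n_j$, and levels $\bar\alpha_j,\delta_j\in(0,1)$. Episode $j$ runs $\pi_j:=\pi^\star(r_j)$ on $n_j$ fresh independent noise sequences. It records the $\lceil n_j(1-\bar\alpha_j)\rceil$-th smallest score $q_j$. We write $\mathbb P$ for the law of the whole run and $\mathbb P_{n_j}$ for the law of episode $j$ given the earlier episodes. Under $\mathbb P_{n_j}$, the radius $r_j$ is fixed and the scores are i.i.d. with distribution function $F_{r_j}$.

The calibration rule of [1], which we assume only where stated, is

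$$\bar\alpha_j=\alpha-\sqrt{\ln(1/\delta_j)/(2n_j)}.\tag{3}$$

The *implicit safety requirement* on the next radius is

$$r_{j+1}\ge q_j+\beta\|\pi_{j+1}-\pi_j\|_\infty.\tag{4}$$

For a gain $\kappa\in(0,1)$, the *explicit update* is

$$r_{j+1}=\frac{q_j+\kappa r_j}{1+\kappa}\ \text{ if }q_j\le r_j,\qquad r_{j+1}=\frac{q_j-\kappa r_j}{1-\kappa}\ \text{ if }q_j>r_j.\tag{5}$$

In [1], $\kappa=\beta L_U$, where $L_U$ is a Lipschitz constant of $\pi^\star$.

**Running Example.** Take scalar states, $N=1$, $x_0=y_0=0$, and $\hat y\equiv0$. Let

$$x_1=u_0,\qquad y_1=\nu_0+\kappa|u_0-r^\star|,\qquad r^\star:=1-\alpha,$$

with $\nu_0$ uniform on $[0,1]$. For $J=u_0$ and $H=y_1-x_1$ we get $\pi^\star(r)=r$, $L_U=1$, $\beta=\kappa$, and $T(r)=r^\star+\kappa|r-r^\star|$.

## 3 An Elementary Analysis of the Iterative Planner

### 3.1 Empirical Quantiles via Binomial Counts

The following classical estimate is our only concentration bound. It is proved from scratch in Appendix A.1.

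**Lemma 1 (Quantile Tails [14, 15]).** *Let $p\in(0,1)$, and let $q$ be the $\lceil np\rceil$-th smallest of $n$ i.i.d. samples with distribution function $F$. For all $t\in\mathbb R$ and $\varepsilon>0$,*

$$F(t)\le p-\varepsilon\ \Longrightarrow\ \mathbb P\{q\le t\}\le e^{-2n\varepsilon^2},\qquad F(t)\ge p+\varepsilon\ \Longrightarrow\ \mathbb P\{q>t\}\le e^{-2n\varepsilon^2}.$$

### 3.2 The Radius Update as a Balance Equation

Clearing denominators in (5) gives a single equation, as we check in Appendix A.2.

**Lemma 2 (Balance Equation).** *The update (5) satisfies*

$$r_{j+1}=q_j+\kappa|r_{j+1}-r_j|.\tag{6}$$

In particular, the radii stay nonnegative, and (5) implies (4) when $\kappa=\beta L_U$.

**High-level intuition.** The inflation in (6) is $\kappa$ times the length of the step. A step is never longer than the sum of the distances from its endpoints to a fixed point of $T$. The new error thus appears on both sides of an inequality, with coefficient $\kappa<1$ on the right, and can be absorbed.

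### 3.3 Main Guarantees: Safety and Convergence

We begin with safety, which is proved in Appendix A.3. Here $\mathbb P_\nu$ refers to a fresh rollout with all calibration data held fixed.

**Theorem 1 (Safety in Each Episode; [1, Theorem 1]).** *Under Assumption 1, (3), and (4),*

$$\mathbb P_{n_j}\big\{\mathbb P_\nu\{S(\pi_{j+1},\nu)\le r_{j+1}\}\ge1-\alpha\big\}\ge1-\delta_j.$$

*If $\pi_{j+1}$ is feasible for $\mathbf P[r_{j+1}]$, the inner event may be replaced by $H(x_{0:N},y_{0:N})\le0$ for the rollout of $\pi_{j+1}$.*

We now state the main theorem. Its complete proof consists of Appendices A.1, A.2, and A.4.

**Theorem 2 (Convergence of the Radius; [1, Theorem 3]).** *Let $\kappa\in(0,1)$, let $T$ be $\kappa$-Lipschitz on $\mathbb R_{\ge0}$ with a fixed point $r^\star$, and let the radii follow (5). Define*

$$e_j:=|r_j-r^\star|,\qquad\eta_j:=q_j-T(r_j),\qquad\gamma_\kappa:=\frac{2\kappa}{1-\kappa},\qquad B_\kappa:=\frac1{1-\kappa}.$$

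**(P1) Pathwise bound.** *We have $\gamma_\kappa<1$ if and only if $\kappa<1/3$. For every $j$,*

$$e_{j+1}\le\gamma_\kappa^{j+1}e_0+B_\kappa\sum_{m=0}^j\gamma_\kappa^{j-m}|\eta_m|.\tag{7}$$

**(P2) Bounded perturbations.** *If $|\eta_m|\le C$ for $m\le j$, then*

$$e_{j+1}\le\gamma_\kappa^{j+1}e_0+B_\kappa C\,\frac{1-\gamma_\kappa^{j+1}}{1-\gamma_\kappa},$$

*where the fraction means $j+1$ if $\gamma_\kappa=1$. If $|\eta_m|\le C$ for all $m$ and $\kappa<1/3$, then $\limsup_je_j\le C/(1-3\kappa)$.*

**(P3) High-probability bounds.** *For $f_\star>0$, put*

$$\varepsilon_j:=\sqrt{\frac{\ln(2/\delta_j)}{2n_j}},\qquad A_j:=\frac{|\alpha-\bar\alpha_j|+\varepsilon_j}{f_\star}.$$

*Suppose that, in each episode considered, $F_{r_j}$ is differentiable with derivative at least $f_\star$ on a sufficiently large neighborhood of $T(r_j)$. The interval $[T(r_j)-A_j,\,T(r_j)+A_j]$ suffices. Then $\mathbb P_{n_j}\{|\eta_j|\le A_j\}\ge1-\delta_j$, and*

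$$\mathbb P\Big\{e_{j+1}\le\gamma_\kappa^{j+1}e_0+B_\kappa\sum_{m=0}^j\gamma_\kappa^{j-m}A_m\Big\}\ge1-\sum_{m=0}^j\delta_m.\tag{8}$$

**(P4) Limits.** *Assume the hypothesis of (P3) for all $j$, and let $A_\infty:=\limsup_jA_j$. With probability at least $1-\sum_{m=0}^\infty\delta_m$, and indeed with probability one if this sum is finite,*

$$\limsup_j|\eta_j|\le A_\infty\qquad\text{and, if }\kappa<\tfrac13,\qquad\limsup_je_j\le\frac{A_\infty}{1-3\kappa}.\tag{9}$$

*In particular:*

- *(a) If (3) holds, $n_j\to\infty$, and $\bar\alpha_j\to\alpha$, then $A_j\to0$. Thus (9) gives $\eta_j\to0$ and, for $\kappa<1/3$, $e_j\to0$.*
- *(b) If $\bar\alpha_j\equiv\bar\alpha<\alpha$ and $\varepsilon_j\to0$, then $A_j\to(\alpha-\bar\alpha)/f_\star$.*

**Remark 1 (Relation to the original statement).** Parts (P1)–(P3) and the conclusion $e_j\to0$ have the hypotheses and constants of [1]. The rest of (P4) differs from the printed text in three places. Section 4.2 shows that the literal text fails in each.

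1. In case (a), [1] writes $\mathbb P_{n_j}\{|\eta_j|\to0\}\ge1-\delta_j$, which places a limit over all episodes under the law of one episode. Its proof establishes $\mathbb P_{n_j}\{|\eta_j|\le A_j\}\ge1-\delta_j$ with $A_j\to0$. We prove this, and also the pathwise statement when $\sum_j\delta_j<\infty$.
2. In case (b), [1] similarly writes $|\eta_j|\to(\alpha-\bar\alpha)/f_\star$. This number is the limit of the upper bound $A_j$, and need not be the limit of $|\eta_j|$.
3. In case (b), [1] assumes only $n_j\to\infty$. Its proof uses $A_j\to(\alpha-\bar\alpha)/f_\star$, which is exactly our condition $\varepsilon_j\to0$. The printed bound on $\limsup_j e_j$ also holds whenever $n_j/\ln j\to\infty$. To see this, apply (b) with $\max\{\delta_j,(j+2)^{-2}\}$ in place of $\delta_j$.

The balance equation also shows that the restriction $\kappa<1/3$ is unnecessary. The next result is not used for Theorem 2, and its proof is in Appendix A.5.

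**Theorem 3 (Convergence for Every Gain Below One).** *In the setting of Theorem 2, let*

$$\lambda_\kappa:=\frac{2\kappa}{1+\kappa}<1,\qquad K_\kappa:=\frac{1+3\kappa}{1-\kappa^2}.$$

*If $|\eta_m|\le C$ for $m\le j$, then*

$$e_{j+1}\le\gamma_\kappa\lambda_\kappa^{\,j}e_0+K_\kappa C.\tag{10}$$

*Consequently, the bounds on $\limsup_je_j$ in (P2) and (P4) hold for every $\kappa\in(0,1)$ with $K_\kappa$ in place of $1/(1-3\kappa)$.*

For $\kappa<1/3$ the new constant is smaller, because $(1+3\kappa)(1-3\kappa)<1-\kappa^2$.

## 4 Case Studies

Both studies are exact calculations in the running example with $\alpha=0.6$, so that $r^\star=0.4$. There, $\eta_j+0.4$ is an order statistic of the uniform noise in episode $j$. Hence the $\eta_j$ are independent. The hypothesis of (P3) holds whenever $f_\star\le1$ and $A_j<0.4$.

### 4.1 Sharpness of the Rate and the Constant

Write $d_j:=r_j-r^\star$. If $d_0>0$ and $\eta_j\equiv0$, then (5) gives $d_{j+1}=\lambda_\kappa d_j$. The rate in (10) is therefore optimal for a pathwise bound.

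Next let $d_0=0$, $\eta_0=-C$, and $\eta_1=C$, with $0<C<0.4$. Then (5) gives $d_1=-C/(1+\kappa)$ and $d_2=K_\kappa C$, so (10) holds with equality. Further steps with $\eta_j=-C$ obey

$$d_{j+1}=\lambda_\kappa\max\{d_j,0\}-\frac{C}{1+\kappa}.$$

They return to $d_1$ after finitely many episodes. Repeating the cycle gives $\limsup_je_j=K_\kappa C$.

### 4.2 Necessity of the Changes in Remark 1

**Item 1.** Use (3) with $\delta_j=1/2$ and $n_j=100+\lfloor\log_{10}(j+1)\rfloor$, and take $f_\star=1$. Then $n_j\to\infty$, $\bar\alpha_j\to\alpha$, and $A_j<0.15$. All noise values in episode $j$ exceed $0.9$ with probability $10^{-n_j}\ge10^{-100}/(j+1)$. By the second Borel–Cantelli lemma, almost surely $\eta_j>0.5$ infinitely often. Hence $\mathbb P\{\eta_j\to0\}=0$.

**Item 2.** Let $\bar\alpha=0.5$, $n_j=100(j+1)$, and $\delta_j=(j+2)^{-2}$. Both $f_\star=1$ and $f_\star=0.8$ give $A_j<0.4$. With the first choice, (P4) yields $\limsup_j|\eta_j|\le0.1$ almost surely. With the second, the printed limit would be $0.125$.

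**Item 3.** Let $\bar\alpha=0.5$, $\kappa=0.1$, and $f_\star=1$. Let $n_j$ be the least odd integer that is at least $100\ln(j+2)$, and let $\delta_j=e^{-n_j/50}$. Then (3) holds, $A_j<0.25$, and $\sum_j\delta_j\le\sum_j(j+2)^{-2}<1$. The printed statement would give $\limsup_je_j\le1/7$ with positive probability.

However, $\eta_j>0.15$ whenever exactly $(n-1)/2$ of the $n=n_j$ noise values are at most $0.55$. The largest binomial coefficient is at least $2^n/(n+1)$, so this event has probability

$$\binom{n}{(n-1)/2}0.55^{(n-1)/2}\,0.45^{(n+1)/2}\ \ge\ \frac{0.9\cdot0.99^{n/2}}{n+1}\ \ge\ \frac{0.8\,(j+2)^{-0.51}}{100\ln(j+2)+3}.$$

These probabilities are not summable, so almost surely $\eta_j>0.15$ infinitely often. Since $r_{j+1}\ge q_j\ge r^\star+\eta_j$ in this example, $\limsup_je_j\ge0.15>1/7$ almost surely.

### 4.3 Discussion

The table compares the two proofs.

| Task | Proof in [1] | This paper |
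|---|---|---|
| One-step error bound | Two error identities, two estimates, and a comparison | One triangle inequality applied to (6) |
| Calibration error | An intermediate quantile and two perturbation lemmas | Two values of $F_{r_j}$ |
| Concentration | DKW with the sharp constant, quoted | A binomial tail, proved in Appendix A.1 |
| Safety | Conditional and adversarially robust CP, quoted | The same binomial tail and an event inclusion |

Our proof of Theorem 2 uses the update only through $r_{j+1}\ge0$ and $|r_{j+1}-q_j|\le\kappa|r_{j+1}-r_j|$. For $\kappa=\beta L_U$, it therefore also covers the implicit solver of [1] whenever that solver meets (4) with equality. Finally, the quadcopter study in [1] uses $\kappa=0.6$, for which $\gamma_\kappa=3$ and (7) does not contract. At this gain, Theorem 3 has rate $3/4$.

## A Deferred Proofs

### A.1 Proof of Lemma 1

The number $Z$ of samples that are at most $t$ is binomial with parameters $n$ and $\theta:=F(t)$. Moreover, $q\le t$ if and only if $Z\ge np$. Both claims thus follow from Hoeffding's bound $\mathbb P\{\pm(Z-n\theta)\ge n\varepsilon\}\le e^{-2n\varepsilon^2}$, for each choice of sign.

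To prove that bound, let $\psi(s):=\ln(1-\theta+\theta e^s)-\theta s$. Then $\psi(0)=\psi'(0)=0$ and $\psi''=w(1-w)\le1/4$, where $w:=\theta e^s/(1-\theta+\theta e^s)$. Hence $\mathbb E\,e^{s(Z-n\theta)}=e^{n\psi(s)}\le e^{ns^2/8}$ for all real $s$. Apply Markov's inequality with $s=\pm4\varepsilon$. ∎

### A.2 Proof of Lemma 2

With $\sigma:=\operatorname{sign}(q_j-r_j)$, the update (5) reads $(1-\sigma\kappa)(r_{j+1}-r_j)=q_j-r_j$. Since $1-\sigma\kappa>0$, the step $r_{j+1}-r_j$ also has sign $\sigma$. Therefore $r_{j+1}-q_j=\sigma\kappa(r_{j+1}-r_j)=\kappa|r_{j+1}-r_j|$. ∎

### A.3 Proof of Theorem 1

**Step 1: Calibration.** For $t<T(r_j)$, rule (3) gives

$$F_{r_j}(t)<1-\alpha=(1-\bar\alpha_j)-\sqrt{\ln(1/\delta_j)/(2n_j)}.$$

By Lemma 1, $\mathbb P_{n_j}\{q_j\le t\}\le\delta_j$. Letting $t\uparrow T(r_j)$ gives $\mathbb P_{n_j}\{q_j<T(r_j)\}\le\delta_j$. By right continuity, $F_{r_j}(q_j)\ge1-\alpha$ with probability at least $1-\delta_j$. Fix calibration data for which this holds.

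**Step 2: Transfer.** Run $\pi_j$ and $\pi_{j+1}$ on the same fresh noise $\nu$, and let $D:=\|\pi_{j+1}-\pi_j\|_\infty$. The state differences start at zero and satisfy

$$\|\Delta x_{t+1}\|_2\le L_{Xx}\|\Delta x_t\|_2+L_{Xu}D,\qquad\|\Delta y_{t+1}\|_2\le L_{Yy}\|\Delta y_t\|_2+L_{Yx}\|\Delta x_t\|_2+L_{Yu}D.$$

Iterating gives $\|\Delta x_t\|_2\le aD$ and then $\|\Delta y_t\|_2\le\beta D$ for all $t\le N$. The event $S(\pi_j,\nu)\le q_j$ has probability at least $1-\alpha$. On it, (4) gives $S(\pi_{j+1},\nu)\le q_j+\beta D\le r_{j+1}$. If $\pi_{j+1}$ is feasible, then on the same event we may take $\zeta=y_{0:N}$ in the constraint of $\mathbf P[r_{j+1}]$, which gives $H\le0$. ∎

### A.4 Proof of Theorem 2

**Step 1: One triangle inequality gives (P1) and (P2).** By (6) and $T(r^\star)=r^\star$,

$$e_{j+1}\le|\eta_j|+|T(r_j)-T(r^\star)|+\kappa|r_{j+1}-r_j|\le|\eta_j|+\kappa e_j+\kappa(e_j+e_{j+1}).$$

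Thus $e_{j+1}\le\gamma_\kappa e_j+B_\kappa|\eta_j|$, and iterating gives (7). The remaining claims follow from the geometric sum and the identity $1-\gamma_\kappa=(1-3\kappa)B_\kappa$.

**Step 2: Two thresholds give (P3).** Condition on the earlier episodes. Put $F:=F_{r_j}$, $p:=1-\bar\alpha_j$, and $t_\pm:=T(r_j)\pm A_j$. By continuity, $F(T(r_j))=1-\alpha$. Between $T(r_j)$ and either threshold, $F$ changes by at least $f_\star A_j=|\alpha-\bar\alpha_j|+\varepsilon_j$. Hence

$$F(t_-)\le p-\varepsilon_j,\qquad F(t_+)\ge p+\varepsilon_j.\tag{11}$$

By Lemma 1, each of the events $q_j\le t_-$ and $q_j>t_+$ has probability at most $e^{-2n_j\varepsilon_j^2}=\delta_j/2$. So $\mathbb P_{n_j}\{|\eta_j|>A_j\}\le\delta_j$. Averaging over the earlier episodes gives the same bound under $\mathbb P$. A union bound and (7) now give (8).

**Step 3: Restarting gives (P4).** If $\sum_m\delta_m=\infty$ or $A_\infty=\infty$, the claim about (9) is trivial. Otherwise, the first Borel–Cantelli lemma shows that almost surely $|\eta_j|\le A_j$ for all large $j$. On such a path, any $C>A_\infty$ bounds $|\eta_j|$ from some episode on. Apply (P2) starting at that episode, and let $C\downarrow A_\infty$ to obtain (9).

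In case (a), rule (3) gives $\varepsilon_j^2=(\alpha-\bar\alpha_j)^2+\ln2/(2n_j)\to0$, so $A_j\to0$. Case (b) follows from the definition of $A_j$. ∎

**Remark 2 (The neighborhood in (P3)).** The size of the neighborhood is unspecified in [1]. The proof there uses the density bound on an interval containing $T(r_j)$ and $Q\pm\varepsilon_j/f_\star$, where $Q$ is the $p$-quantile of $F$. That interval suffices here too. It gives $|Q-T(r_j)|\le|\alpha-\bar\alpha_j|/f_\star$, so $t_-\le Q-\varepsilon_j/f_\star$ and $t_+\ge Q+\varepsilon_j/f_\star$. Since $F(Q)=p$, this implies (11), which is our only use of the density.

### A.5 Proof of Theorem 3

We drop the subscript $\kappa$ and note that $K=(1+\lambda)B\ge B$. Put $d_m:=r_m-r^\star$ and $\tau_m:=T(r_m)-r^\star$, so that $|\tau_m|\le\kappa|d_m|$.

**Step 1: An updated radius is at most $C$ below its own quantile.** Equation (6) reads

$$d_{m+1}=\tau_m+\eta_m+\kappa|d_{m+1}-d_m|.\tag{12}$$

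Since $\tau_{m+1}\le\tau_m+\kappa|d_{m+1}-d_m|$, it follows that

$$\tau_{m+1}-d_{m+1}\le-\eta_m\le C\qquad(0\le m\le j).\tag{13}$$

**Step 2: One-step bounds.** Let $1\le m\le j$. There are three cases.

- If $d_{m+1}<0$, then (13) gives $(1-\kappa)e_{m+1}\le C$. Hence $e_{m+1}\le KC$.
- If $0\le d_{m+1}\le d_m$, then (12) gives $(1+\kappa)e_{m+1}\le2\kappa e_m+C$. Hence $e_{m+1}\le\lambda e_m+(1-\lambda)BC\le\lambda e_m+(1-\lambda)KC$.
- If $d_{m+1}\ge0$ and $d_{m+1}>d_m$, then (12) gives $(1-\kappa)e_{m+1}\le\tau_m-\kappa d_m+C$. For $d_m\ge0$, we have $\tau_m-\kappa d_m\le0$. For $d_m<0$, we have $\tau_m+\kappa d_m\le0$, and (13) at index $m-1$ yields
$$\tau_m-\kappa d_m=\lambda(\tau_m-d_m)+(1-\lambda)(\tau_m+\kappa d_m)\le\lambda C.$$
Either way, $e_{m+1}\le(1+\lambda)BC=KC$.

**Step 3: Iteration.** Write $z^+:=\max\{z,0\}$. In all three cases, $(e_{m+1}-KC)^+\le\lambda(e_m-KC)^+$. By (P1), $(e_1-KC)^+\le\gamma e_0$. Iterating proves (10). Letting $j\to\infty$ gives the extension of (P2), and Step 3 of Appendix A.4 then gives the extension of (P4). ∎
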